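# Theories with Hidden Variables and Their Revision

Claude

*Autonomous unpublished manuscript*

**Abstract**

A dichotomy is proven for the revision of propositional theories with hidden variables. For every finite Boolean constraint language, either a theory of size $s$ with $e$ errors can be revised in polynomial time with $\mathrm{poly}(e)\,s^{\varepsilon}$ mistakes for every $\varepsilon>0$, or, if learning parity with low noise is hard, even $\mathrm{poly}(e)\,s^{1-\varepsilon}$ mistakes do not suffice. Under the same assumption, the first case holds exactly for the attribute-efficiently learnable languages.

## 1 Introduction

In *theory revision* the learner is given a large initial theory that is a few edits away from the correct one. The aim is a mistake bound governed by the number $e$ of edits rather than by the size $s$ of the theory. The halving algorithm makes only $O(e\log(s+e))$ mistakes, but its running time is exponential in $e$. Thus the difficulty is computational.

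When the initial theory is empty, revision becomes *attribute-efficient* learning. Sloan, Szörényi and Turán [17] asked whether, in general, attribute-efficient learnability carries over to revision. They showed that it does for disjunctions, using Littlestone's Winnow [14], and for Valiant's projective DNF [19]. In these flat representations an edit affects few of the features that Winnow works with.

Theories that arise in practice also have *intermediate concepts*, which are shared between rules and are not observed [15]. Here the argument above breaks down even for disjunctions. If a disjunction is given by a circuit of OR gates, then deleting one wire may remove most of its variables, and which ones are removed depends on the other deletions. Goldsmith et al. [12] handle deletions in read-once formulas, where nothing is shared, using membership queries. We know of no earlier polynomial-time bound of the form $\mathrm{poly}(e)\,s^{1-\varepsilon}$ for OR circuits.

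In this paper we study the question for every finite Boolean constraint language. A theory is a set of constraints on observed and hidden variables. The polynomial-time learnability of such theories was classified by Dalmau [10], and over larger domains by Chen and Valeriote [8].

Our main result is that every *tame* language (Definition 3) can be revised in polynomial time with $\mathrm{poly}(e)\,s^{\varepsilon}$ mistakes, for every $\varepsilon>0$. The tame languages include 2-CNF, as well as implications together with negative clauses of bounded size. The algorithm is deterministic, asks no queries, and allows additions, deletions, new hidden variables, cycles and arbitrary depth. As a special case, it predicts reachability in a directed graph after $e$ unknown edge changes. Under a parity-with-noise assumption, no other language admits $\mathrm{poly}(e)\,s^{1-\varepsilon}$ mistakes, and no other language is attribute-efficiently learnable. So throughout this framework the question of [17] has a positive answer, up to a factor $s^{\varepsilon}$.

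For OR circuits we get a much smaller bound: $(e\log s)^{O(\log\log s)}$ mistakes in time $s^{O(\log\log s)}$, for $e\le s$. Neither result reaches $\mathrm{poly}(e,\log s)$, the bound that [17] calls efficient. We also show that with membership queries the answer is negative even in our relaxed sense, if juntas are hard to learn. Decision trees are a counterexample.

As in [17, 19], the algorithms have two levels, with Winnow on top. A lower-level learner doubles the lengths of the edges on a refuted derivation, as in online cut algorithms [2]. The analysis hits long paths with a few random edges, as in [18]. The obstacle is that each learner also lengthens correct edges, so more learners are needed to cover what it lost, and these lose more in turn. The new step is to *ration* the doubling. An edge is lengthened only if many learners ask for it. If few ask, they form a smaller group of their own. This split resembles the proof of the sunflower lemma [11]. Bounds for online graph labeling [13] do not apply, since they count the edges crossing a cut in both directions.

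Section 2 fixes the model, and Section 3 reduces tame theories to directed graphs. Section 4 contains the revision algorithms. The dichotomy is completed in Section 5, and decision trees are treated in Section 6. Section 7 lists open problems.

## 2 Preliminaries

Logarithms are to base 2. For a nonnegative function $u$ on a finite set, $u(A)$ is its sum over $A$, and $|u|$ is its total sum.

We work in the mistake bound model [14]. In every round the algorithm sees an instance, predicts its label, and is then told the label. Its hypotheses need not belong to the class being revised. A *revision algorithm* is given an initial representation of size $s\ge2$ and a bound $e\ge2$ on its distance from the target. It runs in *polynomial time* if each round takes time polynomial in $s+e$. If $e$ is not known, one can restart with a doubled value whenever the mistake bound is exceeded. This costs a factor $O(\log e)$.

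We use the following form of Winnow on $m$ Boolean features. All weights start at $1/m$. The prediction is 1 iff the features that are on have total weight at least 1. The weights of these features are doubled after a false negative and halved after a false positive. The next lemma is the usual analysis, with a fractional comparison vector.

**Lemma 1** *Consider a finite run of Winnow. Let $u\ge0$ be a function on the features, which may depend on the whole run. Suppose that*

**(a)** *in every round with label 1, the sum of $u$ over the features that are on is at least 1, and*

**(b)** *every feature with $u>0$ is on in at most $h$ false positive rounds.*

*Then there are at most $2+3|u|(h+\lceil\log m\rceil)$ mistakes.*

**PROOF.** A weight is doubled only when it is less than 1. So a feature with $u>0$ is doubled at most $h+\lceil\log m\rceil$ times, and by (a) the number $M$ of false negatives is at most $|u|(h+\lceil\log m\rceil)$. The total weight starts at 1, gains less than 1 in a false negative, and loses at least $1/2$ in a false positive. Hence there are at most $2+2M$ false positives. □

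## 3 Theories with hidden variables

A *constraint language* $\Gamma$ is a finite set of Boolean relations of positive arity. It is regarded as fixed, and constants may depend on it.

**Definition 2** *A $\Gamma$-theory $\varphi$ is a finite set of constraints $R(v_1,\dots,v_r)$, where $R\in\Gamma$ and each $v_i$ is either one of the observed variables $x_1,\dots,x_n$ or a hidden variable. For $\mathbf x\in\{0,1\}^n$ we put $\varphi(\mathbf x)=1$ iff $\mathbf x$ can be extended to an assignment satisfying every constraint. The size of $\varphi$ is $n+|\varphi|$. The distance of two theories is the size of their symmetric difference.*

Thus changing a literal in a clause counts as two edits.

**Definition 3** *The language $\Gamma$ is* tame *if one of the following holds.*

**(a)** *Every relation of $\Gamma$ has a 2-CNF.*

**(b)** *Every relation of $\Gamma$ has a CNF with clauses of the forms $v$, $\ \bar u\vee v$ and $\bar v_1\vee\dots\vee\bar v_j$.*

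**(c)** *Condition (b) holds after complementing all variables.*

Tame theories reduce to the following objects.

**Definition 4** *A $k$-network is a directed graph $(V,E)$ together with a set $\mathcal G\subseteq V^k$ of* goals. *Its size is $|V|+|E|+|\mathcal G|$. For $S\subseteq V$ we put $f_E(S)=1$ iff there is a goal all of whose vertices are reachable from $S$.*

In revising a network, $V$, $\mathcal G$ and an initial edge set $E_0$ are known. The target is $f_E$ for an unknown $E$ with $|E\triangle E_0|\le e$.

**Proposition 5** *For every tame $\Gamma$ there is a $k$ with the following property. Given a $\Gamma$-theory $\varphi_0$ of size $s$ and a number $e$, one can construct in polynomial time a $k$-network $(V,E_0,\mathcal G)$ of size $O(s+e)$, such that for every satisfiable $\Gamma$-theory $\varphi$ within distance $e$ of $\varphi_0$ there is an edge set $E$ with $|E\triangle E_0|=O(e)$ and*

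$$f_E(S(\mathbf x))=1-\varphi(\mathbf x)\quad\text{for all }\mathbf x .$$

*Here $S(\mathbf x)$ consists of a vertex $\top$ and the observed literals that are true in $\mathbf x$.*

**PROOF.** Case (c) is symmetric to case (b). Replace every constraint by its clauses, and let $k\ge2$ bound their size. Reserve $O(e)$ spare hidden variables. After renaming, $\varphi$ uses no other new variables.

The vertices are $\top$, all literals, and $k$ fresh vertices for each goal. To *attach* a goal $(g_1,\dots,g_k)$ to at most $k$ literals, list them as $l_1,\dots,l_k$, with repetitions if necessary, and add the edges $l_j\to g_j$. For every variable $v$, attach a goal to $v,\bar v$.

In case (a), a clause $l\vee l'$ gives the edges $\bar l\to l'$ and $\bar l'\to l$, where a unit clause is read as $l\vee l$. In case (b), a clause $v$ gives the edge $\top\to v$, a clause $\bar u\vee v$ gives $u\to v$, and a negative clause gets a goal attached to its variables. Applying this to $\varphi_0$, and adding $O(e)$ unattached goals, defines $E_0$ and $\mathcal G$. Applying it to $\varphi$ defines $E$: the goals of deleted clauses are detached, and new negative clauses use the spare goals. Clearly $|E\triangle E_0|=O(e)$.

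Let $T$ be the set of literals reachable from $S(\mathbf x)$ in $E$. They are true in every satisfying extension of $\mathbf x$. So if a goal is reached, then $\varphi(\mathbf x)=0$.

Suppose that no goal is reached. In case (b), setting exactly the variables in $T$ to 1 gives a satisfying extension. In case (a), make the literals of $T$ true and set the other variables as in some assignment satisfying $\varphi$. If $T$ falsifies one literal of a clause, then it contains the other. Hence every clause is satisfied. □

The proof shows that every rejection is caused by at most $k$ observed literals. This gives the known fact that a tame theory is equivalent to a $k$-CNF on its $r$ relevant observed variables. Apply Lemma 1 with $h=0$ to $1-\varphi$, using the conjunctions of at most $k$ literals as features. It follows that tame theories are attribute-efficiently learnable, with $O((r+1)^k\log n)$ mistakes. This does not give a revision algorithm, since one edit can change $\Omega(n^k)$ clauses of the $k$-CNF.

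## 4 Revising tame theories and OR circuits

Fix $k$ and a $k$-network $(V,E_0,\mathcal G)$ of size $N\ge2$. We may assume $e\le N^2$. Let $F=E_0\setminus E$ be the unknown set of deleted edges, and put

$$L=\lceil\log N\rceil,\qquad b=eL,\qquad \beta=8(b+1).$$

We first describe a mechanism common to both algorithms.

### 4.1 Rationed doubling

A *patch* is a $k$-tuple of pairs $(v,v')\in V^2$. It is *sound* if, in each of its pairs, $v'$ is reachable from $v$ in $E$.

Let $\ell:E_0\to(0,1]$ be a length function, and add the pairs of a patch to $E_0$ as extra edges of length 0. The patch *fires* on $S$ under $\ell$ if in this graph some goal $(g_1,\dots,g_k)$ satisfies

$$\sum_{j=1}^k \mathrm{dist}(S,g_j)<1 .$$

In that case we choose such a goal and $k$ shortest paths. The edges of $E_0$ on these paths form the *witness*. It has total length less than 1 and can be found in polynomial time.

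If a sound patch fires on $S$ and $f_E(S)=0$, then its witness meets $F$. Otherwise, replacing the extra edges by paths in $E$ would show that the goal is reached in $E$.

The algorithms keep a rooted tree of *cells*, and cells hold *tokens*. A token $q$ has a fixed patch and a fixed *mass* $w(q)\in(0,1]$. It is sound if its patch is. When $q$ enters a cell $C$, it gets a length function $\ell_{C,q}$ of its own, equal to $2^{-L}$ on every edge. It is *live* in $C$ until it has been updated there $b+1$ times, and it is *retired* afterwards. The mass of a cell is the total mass of the tokens that have entered it, whether live or retired.

A *ticket* is a pair $(a,\lambda)$ with $a\in E_0$ and $\lambda\in\{2^{-L+1},\dots,1/2,1\}$. It is a permission to give the edge $a$ the length $\lambda$. There are two kinds of cells.

- A *rationed* cell $C$ has a threshold $\tau>0$ and, for each ticket, an initially empty child $C[a,\lambda]$. The ticket is *open* in $C$ once this child has mass at least $\tau$.
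- A *free* cell has no children, and all tickets are open in it.

Algorithm RevNet is shown in Figure 1. The tree, the thresholds and the initial tokens are specified in the next two subsections.

> 1: Start Winnow with a feature $(C,q)$ for every cell $C$ and every token $q$ that may enter it.
>
> 2: **for** each round, with instance $S$, **do**
>
> 3: &emsp; Turn $(C,q)$ on iff $q$ is live in $C$ and its patch fires on $S$ under $\ell_{C,q}$. Record the witness.
>
> 4: &emsp; Predict, and update the weights, by Winnow.
>
> 5: &emsp; **if** the prediction was a false positive, **then for** each $(C,q)$ that was on **do**
>
> 6: &emsp;&emsp; Count one update of $q$ in $C$.
>
> 7: &emsp;&emsp; **for** each edge $a$ of its witness, with $\lambda=2\ell_{C,q}(a)$, **do**
>
> 8: &emsp;&emsp;&emsp; If $(a,\lambda)$ is not open in $C$, copy $q$ into $C[a,\lambda]$, unless it is already there.
>
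> 9: &emsp;&emsp;&emsp; If $(a,\lambda)$ is now open in $C$, set $\ell_{C,q}(a)=\lambda$.

Fig. 1. Algorithm RevNet.

Lengths are powers of 2 and never decrease. An edge of a witness has length at most $1/2$, so the pair in line 7 is indeed a ticket. Every value $\ell_{C,q}(a)$ is either $2^{-L}$ or the $\lambda$ of an open ticket $(a,\lambda)$. Note also that condition (b) of Lemma 1 holds with $h=b+1$.

**Lemma 6** *The following hold after every round.*

**(a)** $|\ell_{C,q}|\le b+2$ *for every token $q$ of a cell $C$.*

**(b)** *If a sound token is retired in $C$, then $C$ is rationed, and the token has entered $C[a,\lambda]$ for some ticket with $a\in F$.*

**(c)** *If $C$ is rationed with threshold $\tau$ and has mass at most $M$, then*

$$\sum_{(a,\lambda)\text{ open in }C}\lambda\ \le\ 2(b+1)M/\tau .$$

**PROOF.** For (a), the total length is at most 1 initially, and each of the at most $b+1$ updates adds less than 1.

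For (b), each of the $b+1$ witnesses contains an edge of $F$. If the token entered no child $C[a,\lambda]$ with $a\in F$, then each update doubled the length of such an edge. But there can be only $|F|L\le b$ such doublings.

For (c), the tickets that a token asks for in one update have $\sum\lambda<2$. Each open ticket was asked for by tokens of total mass at least $\tau$. Hence

$$\tau\sum_{(a,\lambda)\text{ open}}\lambda\ \le\ \sum_q w(q)\cdot2(b+1)\ \le\ 2(b+1)M. \qquad\Box$$

### 4.2 Revising tame theories

**Theorem 7** *For every fixed $k$ and every integer $c\ge1$, $k$-networks of size $N$ can be revised deterministically, in time $N^{O(c)}$ per round, with at most*

$$(e\log N)^{O(c)}\,N^{4k^2/c}$$

*mistakes.*

**PROOF.** Put $\Lambda=\lceil N^{2k/(c+1)}\rceil$. The root holds one token of mass 1 for every patch. A cell at depth $j<c$ is rationed with threshold $\Lambda^{c-j}$, and the cells at depth $c$ are free. A child admits no tokens after its ticket opens, so a cell at depth $j$ has at most $\Lambda^{c+1-j}$ tokens. There are at most $(NL+1)^cN^{2k}$ features, which gives the time bound.

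Consider a finite run. Call the root *good*, and call $C[a,\lambda]$ good if $C$ is good and $a\in F$. A cell has at most $b$ good children, so there are at most $\beta^c$ good cells.

Let $\mu_C(a)$ be the maximum of $\ell_{C,q}(a)$ over the tokens of $C$ at the end of the run, and 0 if there are none. By Lemma 6, $|\mu_C|\le1+2(b+1)\Lambda$ if $C$ is rationed, and $|\mu_C|\le(b+2)\Lambda$ if $C$ is free. Both are at most $\beta\Lambda$. Define

$$Z(a)=\sum_{C\text{ good}}\mu_C(a)\quad(a\in E_0),\qquad Z(a)=1\quad(a\in E\setminus E_0).$$

Then $|Z|\le\beta^{c+1}\Lambda+e$, and $Z$ dominates every length function ever used in a good cell.

**Claim 8** *There is a set $Q$ of $O((1+|Z|\log N)^{2k})$ sound patches such that whenever $f_E(S)=1$, some patch of $Q$ fires on $S$ under every $\ell\le Z$.*

**PROOF.** For every pair $x,y$ such that $y$ is reachable from $x$ in $E$, fix a simple path $P_{xy}$ in $E$. Call a path *long* if its $Z$-length is at least $1/(2k)$. For every long $P_{xy}$, take its shortest long prefix and its shortest long suffix. This gives at most $2N^2$ sets of edges.

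An edge drawn with probability proportional to $Z$ lies in any given one of these sets with probability at least $1/(2k|Z|)$. By independent sampling and the union bound, some set $K$ of $O(1+|Z|\log N)$ edges meets all of them.

Fix a vertex $v_0$. Let $Q$ consist of the sound patches in which each pair is either $(v_0,v_0)$, or the tail of an edge of $K$ followed by the head of an edge of $K$. Then $|Q|\le(|K|^2+1)^k$.

Suppose that the goal $(g_1,\dots,g_k)$ is reached from $x_1,\dots,x_k\in S$. We choose the $j$th pair of a patch using $P=P_{x_jg_j}$. If $P$ is not long, take $(v_0,v_0)$. Otherwise take the tail of the first edge of $K$ on $P$ and the head of the last one. In the latter case, the parts of $P$ before and after this pair are not long, by the choice of $K$.

A path that is not long has no edge of $E\setminus E_0$. So in both cases, after the pair is added to $E_0$, the $Z$-distance from $x_j$ to $g_j$ is less than $1/k$. The resulting patch is sound, belongs to $Q$, and fires. □

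Let $u(C,q)=1$ if $C$ is good and the patch of $q$ is in $Q$, and let $u=0$ otherwise. In a round with label 1, take the patch given by the claim. Its token is in the root. By repeated use of Lemma 6(b), the token is live in some good cell, and there it fires. Thus Lemma 1 applies with

$$|u|\le\beta^c|Q|=\beta^{O(c)}\Lambda^{2k},\qquad h=b+1,\qquad \log m=O(c\log N).$$

Since $\Lambda^{2k}=O(N^{4k^2/c})$, the theorem follows. □

**Corollary 9** *If $\Gamma$ is tame, then for every $\varepsilon>0$, $\Gamma$-theories can be revised in deterministic polynomial time with $e^{O(1/\varepsilon)}s^{\varepsilon}$ mistakes, up to a constant factor depending on $\varepsilon$.*

**PROOF.** Predict 0 until the first mistake. After that the target is known to be satisfiable. Apply Proposition 5 and Theorem 7 with $c=\lceil8k^2/\varepsilon\rceil$. □

### 4.3 Revising OR circuits

A circuit of OR gates is a 1-network whose only goal is the output gate $z$, and $S$ is the set of inputs that are 1. An edit adds or deletes a wire. New gates are accommodated by spare isolated vertices. In this case the open tickets can themselves be used as tokens, which makes the tree of cells much shallower.

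**Theorem 10** *Let $c\ge1$ and $1\le p\le N$ be integers. Then 1-networks of size $N$ with a single goal can be revised deterministically, in time $N^{O(c)}$ per round, with at most*

$$(e\log N)^{O(p+c)}\,N^{1/\binom{p+c}{c}}$$

*mistakes.*

**PROOF.** Every token now has a *vertex* $v$, and its patch is $(v,z)$. Put

$$d=p+c,\qquad \Lambda=\Big\lceil N^{1/\binom{p+c}{c}}\Big\rceil,\qquad M(i,j)=\beta\Lambda^{\binom{i+j}{j}} .$$

Every cell has a type $(i,j)$. The root has type $(p,c)$ and holds a token of mass 1 for each vertex. A cell is free if $i=0$ or $j=0$. Otherwise it is rationed with threshold $\tau=M(i,j-1)/2$, and its children $C[a,\lambda]$ have type $(i,j-1)$.

A rationed cell $C$ also has one further child $C^+$, of type $(i-1,j)$. Initially $C^+$ holds a token $(a,2^{-L})$ for every $a\in E_0$. Whenever a ticket $(a,\lambda)$ opens in $C$, a token $(a,\lambda)$ enters $C^+$. The token $(a,\lambda)$ has mass $\lambda$, and its vertex is the tail of $a$.

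There are at most $(p+1)^{c+1}(NL+1)^c$ cells, each with at most $N(L+1)$ possible tokens. This gives the time bound.

**Claim 11** *A cell of type $(i,j)$ has mass at most $M(i,j)$. In particular, a free cell has mass at most $\beta\Lambda$.*

**PROOF.** This holds at the root by the choice of $\Lambda$. Suppose that it holds for a rationed cell $C$ of type $(i,j)$. A child $C[a,\lambda]$ has mass less than $\tau+1\le M(i,j-1)$. By Lemma 6(c) and Pascal's identity, $C^+$ has mass at most

$$1+\frac{4(b+1)M(i,j)}{M(i,j-1)}\ =\ 1+\frac{\beta}{2}\,\Lambda^{\binom{i+j-1}{j}}\ \le\ M(i-1,j). \qquad\Box$$

Consider a finite run, and write $\ell^*_{C,q}$ for the final lengths. Define good cells as before, except that $C^+$ is also good whenever $C$ is. Every cell has depth less than $d$, so there are at most $\beta^d$ good cells. This time only the free cells enter the definition of $Z$, and their tokens are counted by mass:

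$$Z=\sum_{C\text{ good and free}}\ \sum_{q\text{ in }C}w(q)\,\ell^*_{C,q} .$$

By Claim 11 and Lemma 6(a), $|Z|\le\beta^{d+2}\Lambda$.

We define $u$ on the tokens of the good cells, from the root down, and put $u=0$ elsewhere. For the root token with vertex $v$, the value of $u$ is twice the sum of $Z$ over the edges leaving $v$, plus 1 if $v$ is $z$ or the tail of an edge of $E\setminus E_0$. Below the root,

$$u(C[a,\lambda],q)=u(C,q),\qquad u\big(C^+,(a,\lambda)\big)=\lambda\sum_{q:\ \ell^*_{C,q}(a)\ge\lambda}u(C,q).$$

Suppose that $u$ sums to $U$ on $C$. Then it sums to at most $bU$ on the good children $C[a,\lambda]$. The powers of 2 that are at most $\ell^*_{C,q}(a)$ add up to at most $2\ell^*_{C,q}(a)$, so it sums to at most $2(b+2)U$ on $C^+$. As $3b+4\le\beta$, we get

$$|u|\ \le\ \beta^d(1+e+2|Z|)\ =\ \beta^{O(d)}\Lambda . \tag{1}$$

**Claim 12** *In every round with label 1, the sum of $u$ over the features that are on is at least $1/2$.*

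**PROOF.** Let $P$ be a simple path in $E$ from $S$ to $z$. For a vertex $v$ of $P$, let $P_v$ be the prefix ending at $v$. Let $P_0$ be the longest prefix that lies in $E_0$ and has $Z(P_0)\le1/2$.

We define a random walk down the tree of cells. It starts at a root token, whose vertex is chosen as follows.

- If $P_0=P$, take $z$.
- If the edge following $P_0$ is not in $E_0$, take its tail.
- Otherwise $P_0$ together with the following edge has $Z$-length greater than $1/2$. Choose one of these edges with probability proportional to $Z$, and take its tail.

Suppose that the walk is at $(C,q)$, and $q$ has vertex $v$. Let $\ell=\ell_{C,q}$ be the length function at the start of the current round. The first applicable rule below is used.

1. If $q$ is retired in $C$, move to its copy in a good child $C[a,\lambda]$.
2. If $\ell(P_v)<1$, stop with success.
3. If $C$ is free, stop with failure.
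4. Choose an edge $a$ of $P_v$ with probability $\ell(a)/\ell(P_v)\le\ell(a)$, and move to the token $(a,\ell(a))$ in $C^+$.

The vertex of the current token always lies on $P_0$. So the token is sound, and the move in rule 1 is possible by Lemma 6(b). The token in rule 4 is present in $C^+$, because either $\ell(a)=2^{-L}$ or the ticket $(a,\ell(a))$ is open. If the walk succeeds at $(C,q)$, then this feature is on.

Let $\pi(C,q)$ be the probability that the walk visits $(C,q)$. We show by induction on the depth that

$$\pi(C,q)\le\min\{w(q),\,u(C,q)\}. \tag{2}$$

At the root this follows from the choice of the start. A copy in $C[a,\lambda]$ is reached only from the same token in $C$, so it inherits both bounds. Finally,

$$\pi\big(C^+,(a,\lambda)\big)\ \le\ \lambda\sum_{q:\ \ell_{C,q}(a)=\lambda}\pi(C,q).$$

The walk visits at most one token of $C$, so the right-hand side is at most $\lambda$, which is the mass of the token. It is also at most $u(C^+,(a,\lambda))$, by induction and because lengths never decrease. This proves (2).

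If the walk fails at $(C,q)$, then $C$ is good and free, and $\ell^*_{C,q}(P_0)\ge1$. By the first bound in (2), the probability of failure is at most

$$\sum_{C\text{ good and free}}\ \sum_{q\text{ in }C}w(q)\,\ell^*_{C,q}(P_0)\ =\ Z(P_0)\ \le\ 1/2 .$$

So with probability at least $1/2$ the walk ends at a feature that is on. The second bound in (2) now gives the claim. □

Apply Lemma 1 to $2u$, using (1). This completes the proof of the theorem. □

**Corollary 13** *OR circuits of size $N\ge4$ can be revised*

**(a)** *with $(e\log N)^{O(\log\log N)}$ mistakes, in time $N^{O(\log\log N)}$ per round, and*

**(b)** *for every fixed $\delta>0$, with $(e\log N)^{O((\log N)^{\delta})}$ mistakes, in polynomial time.*

**PROOF.** For (a) take $p=c=\lceil\log\log N\rceil$. For (b), with $N$ large, take $c=\lceil1/\delta\rceil$ and $p=\lceil c(\log N)^{1/c}\rceil$. In both cases $\binom{p+c}{c}\ge\log N$. □

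By duality, the same bounds hold for circuits of AND gates. These are the acyclic rule bases in which every intermediate concept has a single defining rule.

## 5 A characterization of revisable languages

We now show that Corollary 9 covers every language for which such a result can be expected. We use the hardness of learning parity with low noise, in its syndrome form.

**Assumption 14** *Fix any $0<\delta<1$. Let $A$ be a uniformly random $t\times2t$ matrix over $GF(2)$. Let $\boldsymbol\eta\in\{0,1\}^{2t}$ have independent entries, each equal to 1 with probability $t^{\delta-1}$, and let $\mathbf y\in\{0,1\}^t$ be uniform. No randomized polynomial-time algorithm distinguishes $(A,A\boldsymbol\eta)$ from $(A,\mathbf y)$ with advantage tending to 1.*

The noise rate with $\delta=1/2$ is that of Alekhnovich [1]. Rates lower than all of the above are used in [6].

We also need a standard consequence of Post's classification [16] (see [5, 9]). *If $\Gamma$ is not tame, then one of the relations*

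$$u\oplus v=w,\qquad (u\wedge v)\to w,\qquad w\to(u\vee v) \tag{3}$$

*is defined by an existentially quantified conjunction of $\Gamma$-constraints, in which 0 and 1 may appear as arguments.*

Indeed, consider the clone of idempotent operations preserving $\Gamma$. If it contains majority, $x\wedge(y\vee z)$ or $x\vee(y\wedge z)$, then $\Gamma$ is tame. Otherwise, by Post's list, it consists only of affine functions, only of conjunctions, or only of disjunctions. Then $\Gamma$ with constants and equality defines all affine, all Horn, or all dual Horn relations, respectively. Equalities can be removed by substitution, as no relation in (3) has a constant coordinate or two equal coordinates.

**Theorem 15** *Under Assumption 14, the following are equivalent for every finite Boolean constraint language $\Gamma$.*

**(a)** *$\Gamma$ is tame.*

**(b)** *$\Gamma$-theories are attribute-efficiently learnable in polynomial time.*

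**(c)** *For every $\varepsilon>0$, $\Gamma$-theories can be revised in polynomial time with $\mathrm{poly}(e)\,s^{\varepsilon}$ mistakes.*

**(d)** *For some $\varepsilon>0$, $\Gamma$-theories can be revised in polynomial time with $\mathrm{poly}(e)\,s^{1-\varepsilon}$ mistakes.*

*The assumption is not needed to deduce (b), (c) and (d) from (a).*

**PROOF.** By Section 3 and Corollary 9, (a) implies the other statements. It remains to refute (b) and (d) when $\Gamma$ is not tame.

Encode $\mathbf a\in\{0,1\}^{2t}$ by the $4t+2$ observed variables

$$x_i=a_i,\qquad x_i'=1-a_i,\qquad \mathit{zero}=0,\qquad \mathit{one}=1 .$$

For $I=\{i_1,\dots,i_r\}$ we construct a $\Gamma$-theory with $O(r)$ constraints that accepts the encoding of $\mathbf a$ iff $\sum_{i\in I}a_i$ is even. For $r=0$ take the empty theory. For $r\ge1$ it suffices to use one of the relations (3), since $\mathit{zero}$ and $\mathit{one}$ supply the constants.

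With the first relation, use $y_{j-1}\oplus x_{i_j}=y_j$ for $1\le j\le r$, where $y_0$ and $y_r$ stand for $\mathit{zero}$. With the second, use

$$(y_{j-1,\sigma}\wedge x'_{i_j})\to y_{j,\sigma},\qquad (y_{j-1,\sigma}\wedge x_{i_j})\to y_{j,1-\sigma}$$

for $1\le j\le r$ and $\sigma\in\{0,1\}$, where $y_{0,0}$ stands for $\mathit{one}$ and $y_{r,1}$ for $\mathit{zero}$. With the third, complement all variables in this construction and in the encoding.

Either (b), or (d) with the empty initial theory, gives a polynomial-time learner for these targets that makes $O((r+1)^Bt^{1-\varepsilon})$ mistakes, for some $B\ge1$ and $0<\varepsilon<1$. Put $\delta=\varepsilon/(2B)$. Given $(A,\mathbf y)$, run the learner with the bound $r\le3t^{\delta}$ on the encoded rows of $A$, giving row $i$ the label $1-y_i$. Accept if it keeps to its time bound and makes fewer than $t/4$ mistakes.

If $\mathbf y=A\boldsymbol\eta$, then with probability tending to 1 the support $I$ of $\boldsymbol\eta$ has at most $3t^{\delta}$ elements, and the learner makes $O(t^{1-\varepsilon/2})$ mistakes. If $\mathbf y$ is uniform, then each prediction is wrong with probability $1/2$, independently of the past, so the probability of acceptance tends to 0. This contradicts the assumption. □

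By Markov's inequality, the lower bound also applies to the expected number of mistakes of a randomized algorithm.

## 6 Membership queries and decision trees

In this section the learner may also ask membership queries, and we count mistakes and queries together. Decision trees are learnable in polynomial time in this model [7]. By the general transformation of Blum, Hellerstein and Littlestone [4], they are therefore attribute-efficiently learnable. We show that this transformation has no counterpart for revision.

The only edit we need is to change the variable tested at a node. The size $s$ counts nodes and variables. A *$(\log n)$-junta* is a function of $n$ variables that depends on at most $\log n$ of them. Vardi [20] proved that such juntas are not PAC learnable in polynomial time, even improperly, if for some $1/2<\gamma<1$ the learning with errors problem in dimension $t$ has no distinguisher running in time $2^{O(t^{\gamma})}$.

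As in Angluin and Kharitonov [3], we make queries useless by rejecting every instance that the learner produces on its own. The initial theory takes the place of their signature scheme.

**Theorem 16** *Suppose that, for some $\varepsilon>0$, decision trees can be revised in polynomial time with $\mathrm{poly}(e)\,s^{1-\varepsilon}$ mistakes and membership queries. Then $(\log n)$-juntas are PAC learnable in polynomial time, without queries.*

**PROOF.** We are given $m-1$ random labeled examples of a junta $g$, and a random test point. Insert the test point into the sequence at a uniformly random position. Extend every point by two coordinates with values 0 and 1, and let $X$ be the resulting set. The set $X$ is accepted by a decision tree $T_X$ with $O(mn)$ nodes.

The initial tree begins with a complete binary tree of depth $\lfloor\log n\rfloor$. Each of its branches leads to one further node, whose 0-child is a leaf labeled 0 and whose 1-child is a copy of $T_X$. All nodes above the copies test $x_1$.

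In the target tree, the levels of the complete tree test a set of variables that includes the relevant variables of $g$. The further node on each branch tests the extra coordinate whose value on $X$ is the value of $g$ on that branch. The target then equals $g$ on $X$ and 0 elsewhere. We have $e\le2n$ and $s=O(mn^2)$.

Run the revision algorithm on the sequence until it predicts the label of the test point. A query outside $X$ is answered by 0, and a query at a labeled point by its label. If any other point is queried, give up.

Compare this with the complete run in which all $m$ labels are known. That run is independent of the position of the test point. Each of its mistakes and queries spoils at most one position, since a point that occurs twice always has a labeled copy. So the probability of erring or giving up is at most

$$\mathrm{poly}(n)\,(mn^2)^{1-\varepsilon}/m .$$

This is below any given $\eta>0$ for some $m=\mathrm{poly}(n,1/\eta)$. Take the sample and the random choices as the hypothesis. With $\eta$ equal to the product of the accuracy and confidence parameters, Markov's inequality shows that this is a PAC learner. □

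## 7 Concluding Remarks

For Boolean constraint theories with hidden variables, attribute-efficient learnability and revisability coincide up to a factor $s^{\varepsilon}$, under Assumption 14. With membership queries the two notions separate, unless juntas are easy to learn.

The main open problem is whether $\mathrm{poly}(e,\log s)$ mistakes are possible in polynomial time, already for OR circuits. A more modest goal is to extend Theorem 10 to all tame languages. The difficulty is that a witness then has several paths, and the random walk may advance along one of them while the others stay in place. It would also be useful to have algorithms that output a revised theory rather than a weighted vote. Finally, the tame languages are the Boolean languages preserved by a near-unanimity operation, and we do not know whether Corollary 9 holds for such languages over larger finite domains.
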